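# SGD Forgets Its Initialization On Two Layer Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze constant step-size minibatch SGD on the Frobenius norm regularized squared loss of depth 2 nets with a fixed outer layer. The training set is finite, no noise is injected, and no diffusion approximation is used. We allow sigmoid, tanh and SoftPlus gates, any width, any nonzero inputs and any positive regularization. For almost all labels and outer weights, and every small enough step-size $s$, we prove that all runs which see the same minibatches converge exponentially fast to a single trajectory. Hence SGD has a unique stationary law, which it approaches from every initialization in $e^{O(1/s)}$ steps. This order is optimal in general. The key step uses Ax's theorem on exponentials to show that minibatch noise excites every eigendirection of the Hessian at every critical point. The stationary law concentrates on local minima, but it can miss the global minimum at every level of regularization. For leaky ReLU gates we obtain synchronization on an explicit range of step-sizes, for almost all hyperparameters, at a rate independent of the width.

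## 1 Introduction

A common way to reason about Stochastic Gradient Descent (SGD) on a non-convex loss is to replace it by a diffusion with isotropic noise. The diffusion forgets where it started and settles into the Gibbs measure, which concentrates on the global minima. Gopalani and Mukherjee [13] brought this reasoning to depth 2 nets of arbitrary width. They showed that the regularized loss is a Villani function once the regularization exceeds a width independent threshold $\lambda_c$, so that the diffusion mixes exponentially fast.

Their passage from the diffusion to SGD is made over a fixed time horizon, and their convergence guarantee needs an initial law close to the Gibbs measure. They asked for a direct analysis of SGD, and whether SGD converges to the global minimizer for SoftPlus gates.

A direct analysis has to work with very little randomness. On a finite training set each step has finitely many outcomes, so the transition law has no density. With $n$ samples the noise has rank less than $n$, however wide the net is. It is not clear that such noise can move SGD between the basins of the loss at all. We prove that it erases the initialization completely.

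**Theorem 1.1 (Informal Statement of Theorem 3.2).** *Take a depth 2 net of any width with sigmoid, tanh or SoftPlus gates, any nonzero inputs and any $\lambda>0$. For almost all labels and outer weights and every small step-size $s$, SGD runs that share their minibatches are within $O(\exp(-k\,e^{-C/s}))$ of one another, in expectation, after $k$ steps, wherever they started.*

The theorem rests on two properties of these losses.

**Lemma 1.2 (Informal).** *The regularized loss of a single sample has exactly one critical point. For almost all labels and outer weights, every critical point of the full loss is nondegenerate, and no eigenvector of the Hessian there is orthogonal to the minibatch noise.*

So the diffusion correctly predicts that SGD forgets its initialization, and it correctly predicts a time scale exponential in $1/s$. It can be wrong about the limit. For every $\lambda$, and for each of the three gates, Theorem 3.4 gives an open set of problems on which SGD ends up worse than the zero weights. Thus convergence to the global minimizer, as the number of steps tends to infinity, is false in general, for SoftPlus in particular.

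**Organization.** Section 2 reviews earlier work and Section 3 states the results. Section 4 records the two main external theorems that we use. Section 5 proves the main theorem, Section 6 proves Theorem 3.4, and Section 7 lists open questions. Appendix A proves the genericity lemma and Appendix B treats leaky ReLU gates.

## 2 Related Work

**Review of the Langevin Approach To Provable Neural Training.** Global guarantees for non-convex losses are available when Gaussian noise is added to the gradient [18], and for the corresponding diffusion [19]. For multi-well losses the spectral gap of the diffusion is exponentially small in $1/s$ [19]. These results were applied to depth 2 nets of any size in [13], and to Langevin Monte Carlo on such nets in [15]. In all of them, mixing is driven by full-rank Gaussian noise.

**Review of SGD as a Markov Chain.** Constant step-size SGD has a unique stationary law for strongly convex losses [10], and for dissipative non-convex losses when the noise has a suitable density component [22]. For noise with nondegenerate covariance, [2] describes the stationary laws by large deviations, through an energy that can differ from the loss. Minibatch noise on a wide net satisfies neither noise assumption.

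The closest work on true finite-sum noise is [20]. It treats objectives that separate across coordinates, and shows that there can be several stationary laws. Examples in which SGD misses the global minimum appear in [20, 23]. Forgetting of the initialization is studied experimentally in [9]. To our knowledge, Theorem 3.2 is the first ergodicity theorem for unmodified minibatch SGD on a finite training set that covers non-convex neural losses at every width.

**Related Work on Synchronization and Genericity.** The principle that average local contraction and a way of bringing orbits together imply synchronization is classical [16, 11]. Our truncated distance is in the spirit of [14]. The work here lies in verifying these ingredients for neural nets. Noise along directions of negative curvature is taken as an assumption for general losses in [8], whereas we prove it. When regularizers make a neural loss Morse is studied in [3].

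**Related Work on the Collapse of Neurons.** Theorem 3.5 implies that leaky ReLU nets asymptotically have two distinct gates. Local attraction to narrow subnetworks is shown for a diffusion model of SGD in [5], and width collapse under noisy SGD is studied in [17]. A rank two conclusion is reached in [6] by assuming that every minibatch gradient is small. We need no such assumption. Appendix B borrows itinerary counting from the theory of deterministic piecewise contractions [4, 12], and the use of power series in the contraction ratio from [21].

## 3 Setup and Main Results

**Definition 1 (Constant Step-Size SGD On Depth-2 Nets).** Let $f(x;a,W)=a^\top\sigma(Wx)$. The outer weights $a\in\mathbb R^p$ are fixed, and $W\in\mathbb R^{p\times d}$, with rows $w_j$, is trained. The data are $(x_i,y_i)_{i\le n}$, with $n\ge2$ and $0<\|x_i\|\le B_x$. For $\lambda>0$ put
$$\ell_i(W)=\tfrac12\big(y_i-f(x_i;a,W)\big)^2+\tfrac\lambda2\|W\|_F^2,\qquad L=\frac1n\sum_{i=1}^n\ell_i .$$
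For a minibatch $B\in\{1,\dots,n\}^b$ put $L_B=\frac1b\sum_{i\in B}\ell_i$ and $T_B(W)=W-s\nabla L_B(W)$. The minibatches $B_0,B_1,\dots$ are independent and uniform, so sampling is with replacement. The SGD iterates are
$$W^k=\mathcal T_k(W^0),\qquad \mathcal T_k=T_{B_{k-1}}\circ\cdots\circ T_{B_0}.$$
A minibatch is *pure* if all its indices are equal.

We treat weight matrices as vectors with the Frobenius norm. We assume that the inputs span $\mathbb R^d$. This loses nothing, because the components of the rows orthogonal to all inputs are multiplied by $1-s\lambda$ at each step and affect nothing else.

**Definition 2 (Properties of the Activation $\sigma$).** Except in Section 3.1 and Appendix B, $\sigma$ is real analytic and satisfies:

1. $\sigma'>0$, and both $\sigma'(u)$ and $\sigma(u)-u\sigma'(u)$ are bounded.
2. $u\mapsto u/\sigma'(u)$ is strictly increasing.
3. $\sigma'(u)$ is a rational function of $e^{\beta u}$ for some $\beta>0$, and $\sigma''(u)\neq0$ for $u\ne0$.

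These hold for $\tanh$, for the sigmoid $1/(1+e^{-\beta u})$, and for SoftPlus $\beta^{-1}\log(1+e^{\beta u})$. For the second property it suffices that $u\sigma''/\sigma'<1$. This ratio is nonpositive for the first two gates and equals $\beta u/(1+e^{\beta u})$ for the third.

**Lemma 3.1.** *Fix $\sigma$, the inputs, the width and $\lambda>0$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^n\times\mathbb R^p$ such that for $(y,a)\notin\mathcal N$, at every critical point $W$ of $L$:*

1. *the Hessian $H=\nabla^2L(W)$ is invertible;*
2. *with $g_i=\nabla\ell_i(W)$, the vectors $H^kg_i$, for $0\le k<pd$ and $1\le i\le n$, span $\mathbb R^{p\times d}$.*

**Theorem 3.2 (Global Synchronization of SGD on Sigmoid, Tanh and SoftPlus Nets of Any Width).** *Let $(y,a)\notin\mathcal N$ and $b\ge1$. There are $s_0,C,c>0$ such that for all $0<s\le s_0$, $R\ge0$ and $k\ge0$,*
$$\mathbb E\sup_{\|W\|,\|\widetilde W\|\le R}\big\|\mathcal T_k(W)-\mathcal T_k(\widetilde W)\big\|\;\le\;C(1+R)\exp\!\big(-k\,e^{-C/s}\big).$$
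*Conversely, runs started at two different local minima of $L$ stay at distance at least $c$ for $e^{c/s}$ steps, with probability at least $1-e^{-c/s}$.*

**Corollary 3.3 (Convergence in Law from Every Initialization).** *In the same setting SGD has exactly one stationary law $\nu_s$. For every $W^0$, in the 1-Wasserstein distance,*
$$\mathcal W_1\big(\mathrm{Law}(W^k),\nu_s\big)\le C(1+\|W^0\|)\exp\!\big(-k\,e^{-C/s}\big).$$
*If $\mathcal M$ denotes the finite set of local minima of $L$, then $\int\operatorname{dist}(W,\mathcal M)^2\,d\nu_s\le Cs$.*

Three remarks on these statements are in order.

*Firstly,* there is no threshold on $\lambda$, no time horizon and no condition on the initialization. The conclusion is also pathwise: the bound is summable in $k$, so almost surely all runs merge.

*Secondly,* the hypothesis holds with probability one if the outer weights are drawn from a density and the labels receive one arbitrarily small Gaussian perturbation before training. Lemma 3.1 does need an exceptional set. If $a_1=a_2$, its second conclusion fails at any critical point with $w_1=w_2$.

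*Thirdly,* $s_0$ and $C$ depend on the data and the net, and we do not estimate them.

The next result shows that $\mathcal M$ cannot be replaced by the set of global minima.

**Theorem 3.4 (The Limit Can Be Worse Than the Zero Weights).** *Let $\sigma$ be a sigmoid, tanh or SoftPlus gate, let $\lambda>0$, and let $p=d=b=1$. There are inputs with $|x_i|\le1$ and a nonempty open set of $(y,a)$, with $|a|\le2$, on which, for every initialization,*
$$\liminf_{s\to0}\,\liminf_{k\to\infty}\mathbb E\,L(W^k)\ge L(0)+1 .$$

The threshold $\lambda_c$ of [13] is at most $8\sup|\sigma'|^2$ on these problems, so the case $\lambda>\lambda_c$ is included. The theorem takes $k\to\infty$ at fixed $s$, a limit which the fixed-horizon bound of [13] does not address.

### 3.1 Width Independent Synchronization on Nets with Leaky ReLU Gates

For piecewise linear gates, the step-size need not be small.

**Definition 3 (Leaky ReLU Nets).** Let $\sigma(u)=\max(u,\alpha u)$ with $0<\alpha<1$ and $\sigma'(0):=1$. Let $a$ have nonzero entries of both signs, and put $A_\pm=\sum_{\pm a_j>0}a_j^2$ and $A=A_++A_-$. The data are *nondegenerate* if
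$$\sum_{l=1}^b\gamma_l\,y_{i_l}\langle x_{i_l},x_j\rangle\ne0\quad\text{for all indices }i_1,\dots,i_b,j\text{ and all }\gamma\in\{\alpha,1\}^b .$$

If no two inputs are orthogonal, this holds for almost all labels. When $b=1$ it then holds for all nonzero labels.

**Theorem 3.5 (Synchronization on Leaky ReLU Nets).** *Fix $\alpha$, $b$, $A_\pm$ and nondegenerate data. For almost every pair $s,\lambda>0$ with $s(\lambda+AB_x^2)<1$, there are $C,c>0$ such that, for every width and every $a$ with these values of $A_\pm$,*
$$\mathbb E\,\sup\,\max_j\frac{\|w_j^k-\widetilde w_j^k\|}{|a_j|}\le C(1+R)e^{-ck}\qquad(k,R\ge0).$$
*The supremum is over pairs of runs with the same minibatches and with $\|w_j^0\|,\|\widetilde w_j^0\|\le R|a_j|$ for all $j$.*

In the run started at $0$, the vector $w_j^k/|a_j|$ depends on $j$ only through the sign of $a_j$. So every run asymptotically computes a net with two gates. As a result, missing the global minimum is typical here.

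**Corollary 3.6.** *Suppose that $n>2d$, that no two inputs are parallel or orthogonal, and that $a$ has at least $n$ entries of each sign. For almost every $y$ there is $G>0$ with the following property. For almost every $(s,\lambda)$ as above, almost surely $\liminf_kL(W^k)\ge G$ from every initialization. In contrast, $\min L\to0$ as $\lambda\to0$.*

*Proof.* The output vectors of two-gate nets lie in finitely many subspaces of $\mathbb R^n$ of dimension at most $2d$. Almost every $y$ is at positive distance from these, which gives $G$.

The functions $w\mapsto\sigma(\langle w,x_i\rangle)$ have their kinks on distinct hyperplanes, so they are linearly independent. Hence $y$ is a linear combination of the output vectors of $n$ gates. By homogeneity some $W$ interpolates the data, and $\min L\le\lambda\|W\|^2/2$. ∎

## 4 Overview of the Results Used from [1] and [7]

**Theorem 4.1 (Ax [1, Theorem 3]).** *Let $z_1,\dots,z_m$, with $m\ge1$, be germs of analytic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.*

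**Corollary 4.2.** *Let $u_1,\dots,u_M$ be analytic germs, not all constant, and let $F=\mathbb C(e^{\beta u_1},\dots,e^{\beta u_M})$. Then some $u_l$ is transcendental over $F$.*

*Proof.* Take a maximal subfamily $z_1,\dots,z_m$ of the $\beta u_l$ that is linearly independent over $\mathbb Q$ modulo constants. Then $F$ is algebraic over $\mathbb C(e^{z_1},\dots,e^{z_m})$, so its transcendence degree is at most $m$. Now apply Theorem 4.1. ∎

**Theorem 4.3 (Local controllability [7, Theorem 3.8]).** *Let $\dot z=X(z,v)$ be a smooth control system with $X(z_0,v_0)=0$. Suppose that at $(z_0,v_0)$ the ranges of $(\partial_zX)^k\partial_vX$, $k\ge0$, span the state space. Then for each $\varepsilon>0$ there is a neighbourhood of $z_0$ in which any point can be steered to any other in time $\varepsilon$, by a measurable control that stays within $\varepsilon$ of $v_0$.*

## 5 Proof of Theorem 3.2

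Steps 1–3 show that, with probability $e^{-O(1/s)}$, SGD squeezes all initializations into a tiny set. Steps 4 and 5 show that tiny sets keep shrinking on average, even though they later cross saddles. Step 6 combines the two.

Throughout, $s$ is small enough. The positive constants $C,c$ may change from line to line and do not depend on $s,k,R$.

**Step 0: an invariant ball.** Let $J_i=\nabla_Wf(x_i;a,W)$ and $e_i=f(x_i;a,W)-\langle J_i,W\rangle$. Both are bounded functions of $W$, by Definition 2. We have
$$T_B(W)=\Big[(1-s\lambda)I-\frac sb\sum_{i\in B}J_iJ_i^\top\Big]W+\frac sb\sum_{i\in B}(y_i-e_i)J_i .$$
With $C_0=1+\max_i\sup_W|y_i-e_i|\,\|J_i\|$, this gives
$$\|T_B(W)\|\le(1-s\lambda)\|W\|+C_0s. \tag{1}$$
So the ball $K=\{\|W\|\le2C_0/\lambda\}$ is invariant and absorbs every orbit.

Similarly $\langle\nabla\ell_i(W),W\rangle\ge\lambda\|W\|^2-C_0\|W\|$. Hence $K$ is invariant under the gradient flow of every mixture $L_\pi=\sum_i\pi_i\ell_i$, where $\pi$ is a probability vector. All critical points of $L$ lie in the interior of $K$, and by Lemma 3.1 there are finitely many.

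Around each local minimum take a closed ball $\mathcal B$ of radius $r_0$. Choose $r_0$ so small that the concentric closed balls of radius $2r_0$ are disjoint, lie in $K$, and satisfy $\nabla^2L\succeq\mu I$ for some $\mu>0$. Let $U$ be the union of the balls $\mathcal B$.

**Step 1: one sample has one critical point.** At a critical point of $\ell_1$, put $u_j=\langle w_j,x_1\rangle$ and $r=y_1-f(x_1;a,W)$. Then
$$\lambda w_j=a_jr\,\sigma'(u_j)x_1,\qquad\text{so}\qquad \frac{u_j}{\sigma'(u_j)}=\frac{a_jr\|x_1\|^2}{\lambda}.$$
By Definition 2, $r$ determines every $u_j$, and hence $W$. Moreover $a_j\sigma(u_j)$ is nondecreasing in $r$. So the equation $r+\sum_ja_j\sigma(u_j)=y_1$ has at most one solution, and the minimizer $W^\dagger$ of $\ell_1$ is its only critical point.

The sublevel sets of $\ell_1$ shrink to $W^\dagger$, and outside each such neighbourhood $\|\nabla\ell_1\|$ is bounded below on $K$. Thus the gradient flow of $\ell_1$ carries all of $K$ into any given neighbourhood of $W^\dagger$ in finite time.

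**Step 2: local minima trap and contract.** Fix a small $\delta>0$ and group the steps into blocks of length $m=\lceil\delta/s\rceil$. By Hoeffding's inequality, except with probability $Ce^{-c/s}$, the empirical distribution of the indices in a block is within $\delta$ of uniform. The composite map of such a block is
$$\mathrm{id}-ms\nabla L+O(\delta^2)\quad\text{in }C^1(K).$$
For small $\delta$, this map is $(1-\mu\delta/2)$-Lipschitz on $\mathcal B$ and moves the centre by at most $\mu\delta r_0/2$. It therefore maps $\mathcal B$ into itself. Within a block, points move by $O(\delta)\le r_0$ and distances grow by a bounded factor.

A union bound now shows that, with probability at least $1-e^{-c/s}$, for every ball $\mathcal B$ and all $k\le e^{c/s}$,
$$\mathcal T_k(\mathcal B)\text{ lies in the doubled ball},\qquad\operatorname{diam}\mathcal T_k(\mathcal B)\le Ce^{-csk}. \tag{2}$$
This already proves the converse part of the theorem.

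**Step 3: steering all of $K$ into one trap.** Consider the control system $\dot W=-\nabla L_{\pi(t)}(W)$. Under the uniform control, the orbit of $W^\dagger$ converges to a critical point $W_c$ of $L$. The linearization there is
$$\dot h=-Hh-\sum_iv_ig_i,\qquad \sum_iv_i=0.$$
Since $\sum_ig_i=0$, the control term ranges over the whole span of the $g_i$. By Lemma 3.1 and Theorem 4.3, any point of some neighbourhood of $W_c$ can be steered to any other point of it.

The stable manifolds of the critical points that are not minima have measure zero. So this neighbourhood contains a point whose gradient flow converges to a local minimum. Hence some control steers $W^\dagger$ into the interior of a ball $\mathcal B$. By continuity it does the same for a neighbourhood of $W^\dagger$. Precede it by the flow of Step 1. We obtain a control $\pi$ on a finite interval $[0,\tau]$ that sends $K$ into a compact subset of the interior of $\mathcal B$.

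Choose indices $i_k$, for $k<\lfloor\tau/s\rfloor$, such that
$$s\cdot\#\{k<t/s:\ i_k=i\}=\int_0^t\pi_i+o(1)\qquad\text{uniformly in }t\le\tau\text{ and }i,\text{ as }s\to0 .$$
For example, cut $[0,\tau]$ into intervals of length about $\sqrt s$ and allot the steps in each proportionally. By summation by parts and Grönwall's inequality, SGD with these pure minibatches converges to the controlled flow, uniformly on $K$. So for small $s$ it maps $K$ into $\mathcal B$.

This sequence of minibatches has probability at least $n^{-b\tau/s}$. Following it by (2) gives
$$\mathbb P\big(\operatorname{diam}\mathcal T_k(K)\le Ce^{-csk}\ \text{ for all }k\le s^{-4}\big)\ge e^{-C/s}. \tag{3}$$

**Step 4: little time is spent outside $U$.** We construct a smooth function $\Phi$, independent of $s$, such that
$$\mathbb E\,\Phi(T_BW)-\Phi(W)\le-cs^2\,\mathbf 1\{W\notin U\}+Cs^3\qquad(W\in K). \tag{4}$$
Put $\Sigma(W)=\mathbb E[\nabla L_B\nabla L_B^\top]$. For any smooth $\Phi$, the left side of (4) equals
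$$-s\langle\nabla\Phi,\nabla L\rangle+\tfrac{s^2}2\operatorname{tr}(\Sigma\,\nabla^2\Phi)+O(s^3). \tag{5}$$
We start from $\Phi=L$ and modify it in disjoint neighbourhoods of the critical points.

*Near a critical point $W_0$ that is not a minimum.* Let $\Pi_-$ and $\Pi_+$ project onto the negative and positive eigenspaces of $H$. Lemma 3.1 shows that $\Pi_-\neq0$ and that $\Pi_-g_i\ne0$ for some $i$. Since $\Sigma(W_0)=\frac1{bn}\sum_ig_ig_i^\top$, we can fix $\eta>0$ so small that
$$Q(W)=\|\Pi_-(W-W_0)\|^2-\eta\|\Pi_+(W-W_0)\|^2$$
satisfies $\operatorname{tr}(\Sigma(W_0)\nabla^2Q)>0$. The quadratic part of $\langle\nabla Q,\nabla L\rangle$ at $W_0$ is negative definite. So $\langle\nabla Q,\nabla L\rangle\le0$ on a small ball around $W_0$.

Let $\chi$ be a smooth $[0,1]$-valued cutoff, supported in that ball and equal to $1$ near $W_0$. Set
$$\Phi=L-M\varepsilon\,\chi\tanh(Q/\varepsilon).$$
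Its Hessian at $W_0$ is $H-M\nabla^2Q$. Choose $M$ so large that $\operatorname{tr}(\Sigma\nabla^2\Phi)<0$ at $W_0$. Then choose $\varepsilon$ so small that
$$\langle\nabla\Phi,\nabla L\rangle\ge\|\nabla L\|^2-M\varepsilon\|\nabla\chi\|\,\|\nabla L\|\ge\tfrac12\|\nabla L\|^2 .$$
This is possible because $\|\nabla L\|$ is bounded below on the support of $\nabla\chi$. By (5), inequality (4) now holds on a fixed neighbourhood of $W_0$.

*Near a local minimum with value $L_0$.* On its ball $\mathcal B$ set $\Phi=\varphi(L)$. Here $\varphi$ is smooth and nondecreasing, constant below $L_0+\varepsilon'$, and equal to the identity above $L_0+2\varepsilon'$. Take $\varepsilon'$ so small that $\Phi=L$ near $\partial\mathcal B$.

The function $\varphi'$ is nonnegative with bounded second derivative, so $|\varphi''|\le C\sqrt{\varphi'}$. Also $\|\nabla L\|$ is bounded below on the part of $\mathcal B$ where $\varphi'(L)\neq0$. Hence (5) is at most
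$$-cs\varphi'+Cs^2\sqrt{\varphi'}+Cs^3\le C's^3 .$$

*Elsewhere,* $\langle\nabla\Phi,\nabla L\rangle$ is bounded below, and (5) is at most $-cs$. This proves (4).

Let $N=\lceil s^{-3}\rceil$. Summing (4) gives, for every $W^0\in K$,
$$\sum_{k<N}\mathbb P(W^k\notin U)\le Cs^{-2}+CsN\le C'sN. \tag{6}$$

**Step 5: small sets contract on average.** Fix $W^0\in K$ and a unit vector $v_0$. Put $v_k=D\mathcal T_k(W^0)v_0$ and $\hat v_k=v_k/\|v_k\|$. Then
$$\log\|v_{k+1}\|-\log\|v_k\|=-s\langle\hat v_k,\nabla^2L_{B_k}(W^k)\hat v_k\rangle+O(s^2).$$
Given the past, the mean of $\nabla^2L_{B_k}(W^k)$ is $\nabla^2L(W^k)$. Therefore
$$\log\|v_N\|\le-\mu sN+Cs\sum_{k<N}\mathbf 1\{W^k\notin U\}+Cs^2N+M_N(v_0),$$
where $M_N(v_0)$ is a martingale with increments $O(s)$. Thus $\mathbb E|M_N(v_0)|\le Cs\sqrt N$. Take the maximum over $v_0$ in an orthonormal basis and use (6). With $\Lambda=sN$, which is about $s^{-2}$, we get
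$$\mathbb E\log\|D\mathcal T_N(W^0)\|\le-\mu\Lambda/2\qquad\text{for all }W^0\in K. \tag{7}$$

By the chain rule there is a constant $C_1$ such that, on $K$,
$$e^{-C_1\Lambda}\le\|D\mathcal T_N\|\le e^{C_1\Lambda},\qquad\|D^2\mathcal T_N\|\le e^{C_1\Lambda}.$$
Put $r=e^{-2C_1\Lambda}$. On the part of $K$ within distance $r$ of $W^0$, the map $\mathcal T_N$ is then $2\|D\mathcal T_N(W^0)\|$-Lipschitz.

The variable $X=\Lambda^{-1}\log(2\|D\mathcal T_N(W^0)\|)$ is bounded by a constant, and by (7) its mean is at most $-\mu/4$. So $\mathbb Ee^{\eta_0X}\le1-c$ for a small constant $\eta_0>0$. Put $\zeta=\eta_0/\Lambda\le1$, and for nonempty $S\subset K$ define
$$\mathsf D(S)=\min\{1,(\operatorname{diam}S/r)^\zeta\}.$$
Taking $W^0\in S$ above, we obtain
$$\mathbb E\,\mathsf D(\mathcal T_NS)\le(1-c)\,\mathsf D(S)\qquad\text{if }\mathsf D(S)<1. \tag{8}$$
In particular $\mathbb E\,\mathsf D(\mathcal T_NS)\le\mathsf D(S)$ for every $S$.

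**Step 6: conclusion.** Both $\log(1/r)$ and $1/\zeta$ are constant multiples of $\Lambda$. So there is a constant integer $\kappa$ for which the bound in (3), at $k=\kappa N\le s^{-4}$, gives $\mathsf D(\mathcal T_{\kappa N}K)\le1/2$. Use this when $\mathsf D(S)=1$, and use (8) otherwise. For every $S\subset K$ we get
$$\mathbb E\,\mathsf D(\mathcal T_{\kappa N}S)\le\big(1-\tfrac12e^{-C/s}\big)\mathsf D(S).$$

Iterate this inequality and use $\operatorname{diam}S\le C\,\mathsf D(S)$. When $k$ is not a multiple of $\kappa N$, discard the first $k\bmod\kappa N$ steps, which map $K$ into itself. After enlarging $C$,
$$\mathbb E\operatorname{diam}\mathcal T_k(K)\le Ce^{-\gamma k},\qquad\gamma=e^{-C/s}\le s\lambda .$$

By (1), the ball of radius $R$ is mapped into $K$ after $k_0=\lceil(s\lambda)^{-1}\log(1+\lambda R/C_0)\rceil$ steps, and $e^{\gamma k_0}\le C(1+R)$. This gives the theorem for $k\ge k_0$. For $k<k_0$, (1) bounds the diameter by $2Re^{-s\lambda k}+2C_0/\lambda\le C(1+R)e^{-\gamma k}$. ∎

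*Proof of Corollary 3.3.* The maps $T_B$ are continuous and preserve the compact set $K$, so a stationary law exists. By (1) every stationary law is supported in $K$. Couple an arbitrary run to a stationary one through shared minibatches. Theorem 3.2 then gives uniqueness and the Wasserstein bound.

Integrating (4) against $\nu_s$ gives $\nu_s(U^c)\le Cs$. Integrating (5) with $\Phi=L$ gives $\int\|\nabla L\|^2d\nu_s\le Cs$. Finally, $\|\nabla L\|\ge\mu\operatorname{dist}(\cdot,\mathcal M)$ on $U$. ∎

## 6 Proof of Theorem 3.4

We build a data set in which a low loss can be sustained only by drawing one rare sample regularly. In this section, implied constants depend only on $\sigma$ and $\lambda$. Fix a large $n$, let $|a-1|<1/n$, and take
$$x_i=n^{-10},\quad\big|y_i-\lambda n^{11}/\sigma'(0)\big|<1\quad(i<n),\qquad x_n=-1,\quad|y_n-n^4|<1 .$$

By (1), every orbit enters and stays in an interval $K\subset[-Cn^4,Cn^4]$. On $K$ we have $\ell_i'(w)=\lambda(w-n)+O(1)$ for $i<n$. On $I=[n/2,3n/2]$ the number $\sigma'(-w)$ is exponentially small in $n$, so $\ell_n'(w)=\lambda w+O(1)$. For $w\in I$,
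$$L(w)-L(0)=(1+o(1))\,n^3\big(\sigma(0)-\sigma(-\infty)\big)+O(n^2)\ge1 .$$
Since $L\ge0$, it suffices to find $M=M(s)$ such that $\mathbb P(w^M\in I)\to1$ as $s\to0$, uniformly in $w^0\in K$.

Put $z_k=w^k/n-1$, and let $i_k$ be the index sampled at step $k$. Whenever $i_k<n$ or $|z_k|\le1/2$,
$$z_{k+1}=(1-s\lambda)z_k-s\lambda\,\mathbf 1\{i_k=n\}+O(s/n). \tag{9}$$
Let $m=\lceil1/(s\lambda)\rceil$, $T=\lceil4\log n/(s\lambda)\rceil$ and $M=T\lceil e^{3T/n}\rceil$. Consider two events concerning the first $M$ steps.

1. Some $T$ consecutive steps avoid the index $n$. A given block of $T$ steps does so with probability at least $e^{-2T/n}$. So this event fails with probability at most $\exp(-e^{T/n})$.
2. Every $m$ consecutive steps contain the index $n$ at most $m/10$ times. By Hoeffding's inequality, this fails with probability at most $Me^{-m/200}$.

If $12\log n/n<1/200$, both failure probabilities tend to $0$ with $s$.

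Suppose that both events occur. By (9), at the end of the $T$ steps in the first event we have $|z|=O(1/n)\le1/10$. From then until time $M$, induction using (9) and the second event gives
$$|z_k|\le\frac1{10}+\frac{s\lambda m/10}{1-e^{-1}}+O(1/n)<\frac12 .$$
Hence $w^M\in I$. ∎

## 7 Conclusion

On depth 2 nets with a fixed outer layer, minibatch sampling alone makes SGD forget its initialization, at every width and every positive level of regularization. The resulting law need not favour the global minimum. So the long-run optimality of Langevin dynamics does not carry over to SGD, although its ergodicity does.

Several questions remain. We do not know whether Theorem 3.2 holds for every label vector when only $a$ is generic. We also do not know whether smooth gates admit an explicit step-size range as in Theorem 3.5. It would be useful to identify natural data on which $\nu_s$ does select the global minimum. Finally, Step 1 fails when the outer layer is trained, because the one-sample loss then has several critical points. That case needs a different idea.

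## Appendix A. Establishing Nondegeneracy of the Loss and the Noise

We prove Lemma 3.1. Corollary 4.2 will let us vary the parameters while holding the preactivations fixed, after which the problem is one of linear algebra.

**Coordinates.** Write $u_{ji}=\langle w_j,x_i\rangle$, $\sigma'_{ji}=\sigma'(u_{ji})$ and $\sigma''_{ji}=\sigma''(u_{ji})$. Let $\theta=(q,a)\in\mathbb R^{n+p}$, and let $Z$ be the set of pairs $(\theta,W)$ with
$$\lambda w_j=a_j\sum_iq_i\sigma'_{ji}x_i\qquad(1\le j\le p). \tag{10}$$
A matrix $W$ is critical for $(y,a)$ exactly when $(q,a,W)\in Z$, where $q$ is determined by $y_i=f(x_i;a,W)+nq_i$. At such a point, put $J_i=(a_j\sigma'_{ji}x_i)_{j\le p}$ and $S_j=\sum_iq_i\sigma''_{ji}x_ix_i^\top$. Then
$$H=\lambda I+\frac1n\sum_iJ_iJ_i^\top-\operatorname{diag}(a_1S_1,\dots,a_pS_p),\qquad g_i=\sum_lq_lJ_l-nq_iJ_i. \tag{11}$$

Regard (11) as defining $H$ and $g_i$ for independent variables $\theta$ and $u\in\mathbb R^{p\times n}$. Call a function of $(\theta,u)$ *admissible* if it is a polynomial in $\theta$, the $\sigma'_{ji}$ and the $\sigma''_{ji}$. The conclusions of the lemma fail at a critical point exactly when the admissible function
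$$P(\theta,u)=\det H\cdot\det\Big(\sum_{k<pd}\sum_iH^kg_ig_i^\top H^k\Big)$$
vanishes there.

**Reduction to a branch.** Suppose that the lemma is false. The real analytic set $Z\cap\{P=0\}$ is a countable union of analytic submanifolds. Its image under the analytic map to $(y,a)$ is not null, so one of these submanifolds has dimension at least $n+p$.

Consider the projection of that submanifold to $\theta$, near a point where it has maximal rank. If it were not an immersion there, a fibre would contain a nonconstant analytic curve. Along that curve the $u_{ji}$ are not all constant, since the inputs span. Yet by (10) they lie in the field generated by the $e^{\beta u_{ji}}$. This contradicts Corollary 4.2.

So the projection is a local diffeomorphism. We obtain an analytic solution $W(\theta)$ of (10) on an open ball $O$, with $P(\theta,u(\theta))\equiv0$. Shrinking $O$, we may assume that all $a_j\ne0$ on $O$.

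**Claim.** *If $\widetilde P$ is admissible and $\widetilde P(\theta,u(\theta))\equiv0$ on $O$, then for each $\theta_0\in O$ the polynomial $\widetilde P(\,\cdot\,,u(\theta_0))$ is zero.*

*Proof.* We have $\partial W/\partial q_1\ne0$ at $\theta_0$. Otherwise, differentiating (10) would give $a_j\sigma'_{j1}x_1=0$. So for a dense set of directions $\xi$, the germs $u_{ji}(t):=u_{ji}(\theta_0+t\xi)$ are not all constant.

Fix such a $\xi$, and let $F$ be the field generated over $\mathbb C$ by the germs $e^{\beta u_{ji}(t)}$. By Definition 2, $F$ contains all $\sigma'_{ji}$ and $\sigma''_{ji}$. By (10), each $u_{ji}$ lies in $F[t]$. Corollary 4.2 therefore shows that $t$ is transcendental over $F$.

The polynomial $\widetilde P(\theta_0+X\xi,u(t))\in F[X]$ vanishes at $X=t$, so all its coefficients are zero. Evaluating them at $t=0$ gives $\widetilde P(\theta_0+X\xi,u(\theta_0))=0$ for all $X$. The directions $\xi$ are dense, and the claim follows. ∎

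No $u_{ji}$ vanishes identically on $O$. Otherwise, by (10), the claim would apply to $a_j\sum_lq_l\sigma'_{jl}\langle x_l,x_i\rangle$, in which $a_jq_i$ has the nonzero coefficient $\sigma'_{ji}\|x_i\|^2$. So we can fix $\theta_0\in O$ and $u=u(\theta_0)$ with all $\sigma''_{ji}\neq0$. By the claim, $P(\cdot,u)\equiv0$. We reach a contradiction by showing that neither factor of $P(\cdot,u)$ is the zero polynomial.

**The two factors are nonzero.** The first equals $\lambda^{pd}$ at $a=0$.

For the second, define vectors $m_1,\dots,m_p\in\mathbb R^n$, which do not depend on $\theta$, by
$$(m_j)_i=\sigma'_{ji}\Big\langle x_i,\sum_l\frac{\sigma''_{jl}}{\sigma'_{jl}}x_l\Big\rangle .$$
Choose $q$ with nonzero entries such that every $S_j$ is invertible and $(1/q_i)_i$ is not a multiple of any $m_j$. Each of these conditions holds on an open dense set. Indeed $n\ge2$, and $\det S_j$ is a nonzero polynomial in $q$, because $q_i=\sigma''_{ji}$ makes $S_j$ positive definite. Next choose $a$ with nonzero entries such that the matrices $a_jS_j$ have pairwise disjoint spectra. Put $S=\operatorname{diag}(a_1S_1,\dots,a_pS_p)$.

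We show that the vectors $S^kg_i$ span. If they did not, their orthogonal complement would contain an eigenvector $v$ of the symmetric matrix $S$. It is supported on one block $j$, with $S_jv_j=\omega v_j$ and $\omega\neq0$. By (11), orthogonality to all $g_i$ means that
$$q_i\sigma'_{ji}\langle x_i,v_j\rangle=\kappa\quad\text{for all }i,$$
for some $\kappa$. We have $\kappa\ne0$ because the inputs span. Substituting into the definition of $S_j$ gives
$$\omega v_j=\kappa\sum_l\frac{\sigma''_{jl}}{\sigma'_{jl}}\,x_l .$$
Hence $1/q_i=(m_j)_i/\omega$ for all $i$, contrary to the choice of $q$.

Finally, replace $a$ by $\varepsilon a$. Each $g_i$ is multiplied by $\varepsilon$, and $(\lambda I-H)/\varepsilon\to S$ as $\varepsilon\to0$. The spanning property is open, and it is unchanged by shifting and rescaling the matrix. So it holds for $H$ when $\varepsilon>0$ is small, and the second factor is nonzero there. ∎

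## Appendix B. Establishing Synchronization for Leaky ReLU Gates

We prove Theorem 3.5. SGD is now a piecewise affine contraction, and nearby orbits separate only when a kink passes between them. The main task is to show that orbits keep away from the kinks.

**The affine pieces.** Put $\rho=1-s\lambda$ and $h=s/\rho$. This change of parameters is a diffeomorphism onto $\{0<\rho<1,\ 0<hAB_x^2<1\}$. By Fubini's theorem it suffices to fix $h$ and treat almost every $\rho$.

Let $v_j=w_j/|a_j|$, $\epsilon_j=\operatorname{sign}a_j$ and $\gamma_{ji}=\sigma'(\langle v_j,x_i\rangle)$. The update is
$$v_j\mapsto\rho\Big(v_j+\frac hb\sum_{i\in B}\epsilon_j\gamma_{ji}\big(y_i-f(x_i)\big)x_i\Big),\qquad f(x_i)=\sum_ja_j^2\epsilon_j\gamma_{ji}\langle v_j,x_i\rangle .$$
Given $B$ and the *pattern* $(\gamma_{ji})$, this is an affine map $V\mapsto\rho(MV+g)$, where $M$ and $g$ do not depend on $\rho$.

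For the Euclidean norm $|V|_a^2=\sum_ja_j^2\|v_j\|^2$ we have $0\preceq M\preceq I$. For $|V|_\infty=\max_j\|v_j\|$ we have $|MV|_\infty\le|V|_\infty+hB_x^2\sqrt A\,|V|_a$. So for large $C_2$, every piece contracts the norm $|V|=|V|_\infty+C_2|V|_a$ by the factor $\rho_1=(1+\rho)/2$. Since $|g|\le C$, some ball $K$ of this norm is invariant, and it absorbs $\{|V|_\infty\le R\}$ in $O(\log(2+R))$ steps. All constants in this appendix depend on $a$ only through $A_\pm$.

The states in which $v_j$ depends only on $\epsilon_j$ form an invariant subspace $\mathcal V\cong\mathbb R^{2d}$. The dynamics on $\mathcal V$ does not depend on the width.

**Repeating one sample.** Nondegeneracy gives $y_1\ne0$. Changing the signs of both $y$ and $a$ if necessary, assume that $y_1>0$. Use the pure minibatch with index $1$. Put $z_j=\epsilon_j\langle v_j,x_1\rangle$ and $r=y_1-f(x_1)$. Then
$$z_j\mapsto\rho\big(z_j+h\|x_1\|^2\gamma_{j1}r\big).$$
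The output $f(x_1)$ is positively homogeneous in $z$ and increasing in $z_j$, with slope at most $a_j^2$. Therefore
$$r\mapsto(1-\rho)y_1+\rho(1-\kappa)r\quad\text{for some }\kappa\in[0,1].$$

Starting in $K$, after a bounded number of steps we have $r\ge(1-\rho)y_1$ for good. Since $\gamma_{j1}\ge\alpha$, after a further bounded number of steps all $z_j$ are positive for good. From then on a single affine piece acts. It preserves $\mathcal V$, so all of $K$ converges uniformly to its fixed point $V^\dagger\in\mathcal V$.

Let $U^k\in\mathcal V$ be the SGD orbit of $V^\dagger$. Let $\Delta_k$ be the smallest absolute value among its $2n$ preactivations.

**Lemma B.1.** *For almost every $\rho$, we have $\Delta_k>0$ for all $k$ and all minibatch sequences, and for every $\varepsilon>0$ the probability $\mathbb P(\Delta_k\le e^{-\varepsilon k})$ decays exponentially in $k$.*

*Proof.* *Power series.* Extend the orbit to negative times using the piece that fixes $V^\dagger$. If $e$ is one of the $2n$ preactivation functionals, then $e(U^k)=\Psi(\rho)$, where
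$$\Psi(z)=\sum_{t<k}z^{k-t}\,e(M_{k-1}\cdots M_{t+1}g_t). \tag{12}$$
The series $\Psi$ is determined by $e$ and by the minibatches and patterns before time $k$. Its coefficients are uniformly bounded. By nondegeneracy, its linear coefficient $e(g_{k-1})$ is uniformly bounded away from zero. There are countably many such series. Excluding their zeros gives $\Delta_k>0$.

Fix $\bar\rho<1$. There are $C,\vartheta>0$ such that every such series satisfies
$$\operatorname{Leb}\{z\in[0,\bar\rho]:|\Psi(z)|\le t\}\le Ct^\vartheta\qquad(t>0). \tag{13}$$
To see this, work in a disc of radius between $\bar\rho$ and $1$. Jensen's formula, applied to $\Psi(z)/z$, bounds the number of zeros there uniformly. Divide $\Psi$ by the Blaschke product of its zeros in this disc. The quotient has no zeros, is uniformly bounded, and is uniformly bounded below at $0$. By Harnack's inequality it is uniformly bounded below on $|z|\le\bar\rho$. The modulus of each Blaschke factor is at least half the distance to its zero, and (13) follows.

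*Close approaches are sparse.* Apply any finite sequence of affine pieces to any $U\in\mathcal V$. A preactivation at time $k\ge1$ has the form
$$\rho^k\big(\xi(U)+Q(1/\rho)\big).$$
Here $\xi$ is a linear functional and $Q$ is a polynomial, and neither depends on $\rho$ or $U$. By nondegeneracy, $Q$ has degree exactly $k-1$.

Take one preactivation at each of $2d+1$ distinct positive times, and fix a nontrivial relation $\sum_lt_l\xi_l=0$. The polynomial $\sum_lt_lQ_l$ is nonzero, because the degrees differ. Its value at $1/\rho$ is the linear combination of the chosen preactivations with coefficients $t_l\rho^{-k_l}$. There are countably many such polynomials. Let $E$ be the countable set of $\rho$ such that one of them vanishes at $1/\rho$.

Fix $\rho_0\in(0,\bar\rho)\setminus E$ and an integer $m$. Only finitely many of these polynomials involve times up to $m$. So there are $\eta>0$ and an open interval $I\subset(0,\bar\rho)$ containing $\rho_0$ with the following property. For $\rho\in I$, no orbit in $\mathcal V$ has preactivations of size at most $\eta$ at $2d+1$ of the times $1,\dots,m$. Applying this to consecutive windows gives
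$$\#\{t<k:\Delta_t\le\eta\}\le1+2d(k/m+1)\qquad(\rho\in I). \tag{14}$$
Shrink $I$ so that every series (12) varies by at most $\eta$ on it.

*Counting patterns.* Fix the minibatches. As $\rho$ ranges over $I$, the pattern histories of $U^t$ form a tree in which each node has at most $4^n$ children. Suppose that a history branches at time $t$. Then one of its series (12) has a zero in $I$. So $\Delta_t\le\eta$ for every $\rho\in I$ with that history. By (14), the tree has at most $4^{n(1+2d(k/m+1))}$ nodes at depth $k$.

Given $\varepsilon>0$, choose $m$ so large that this number is at most $Ce^{\varepsilon\vartheta k/2}$. Apply (13) to each node and average over the minibatches:
$$\int_I\mathbb P(\Delta_k\le e^{-\varepsilon k})\,d\rho\le Ce^{-\varepsilon\vartheta k/2}.$$
Thus $\sum_ke^{\varepsilon\vartheta k/4}\,\mathbb P(\Delta_k\le e^{-\varepsilon k})<\infty$ for almost every $\rho\in I$. Countably many such intervals cover $(0,\bar\rho)\setminus E$. Letting $\varepsilon\to0$ and $\bar\rho\to1$ along sequences finishes the proof. ∎

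**Completion of the proof.** Fix $\rho$ as in Lemma B.1. Let $\tau$ be the first $k$ with $\Delta_k\le\delta\rho_1^k$. For small $\delta\in(0,1)$, the lemma gives
$$\mathbb P(\tau=\infty)\ge1/2,\qquad \mathbb P(\tau=k)\le Ce^{-ck}.$$
Suppose that $|V^0-V^\dagger|\le\delta/B_x$. By induction, for all $k<\tau$ we have $|V^k-U^k|\le\delta\rho_1^k/B_x$, and $V^k$ has the same pattern as $U^k$.

Choose $N_0$ such that $N_0$ repetitions of the pure minibatch with index $1$ bring all of $K$ within $\delta/B_x$ of $V^\dagger$. Split the minibatch sequence into successive trials. A trial begins with $N_0$ steps, and fails unless they all use this minibatch. If they do, it continues with a fresh copy of the orbit $U^k$, and fails at time $\tau$ if $\tau<\infty$.

The trials are independent and identically distributed. Each lasts forever with probability at least $n^{-bN_0}/2$, and the length of a failed trial has an exponential tail. So the starting time $T^*$ of the trial that lasts forever has an exponential tail.

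For every $k$, the image of $K$ after $k$ steps has diameter at most $C\rho_1^{\max(k-T^*,0)}$. Its expected diameter is therefore at most $Ce^{-ck}$. Allowing $O(\log(2+R))$ initial steps for absorption into $K$, and decreasing $c$, gives the factor $1+R$ as in Step 6. ∎
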